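\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\phc}{\varphi^{\mathrm{cPCH}}_n}
\newcommand{\pho}{\varphi^{\mathrm{Orac}}_n}
\newcommand{\est}{\hat\mu^{(n)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionS}{Assumption S}

\title{A Short Proof of Exactness for the\\ Conditional Partial Conjunction Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional partial conjunction hypothesis (cPCH) test of Liang, Zhang and Janson calibrates the smallest of $m$ Gaussian statistics by their law given the largest ones, with estimates in place of the unknown means. Their main theorem says that, along least favorable null sequences, this test agrees with an oracle test with probability tending to one, and so is asymptotically exact. The original proof uses six lemmas. We give a short proof built on one estimate: by the rearrangement inequality and convexity, the conditional law is within $O(1/\tau)$ of a standard Gaussian law in total variation, where $\tau$ is the smallest magnitude conditioned on. The proof yields a finite-sample bound and does not need the estimated means to diverge. It does need them to have the right signs. This is automatic for the cPCH test itself and tacit in the original treatment of general estimators, and we show that the statement is false without it.
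\end{abstract}

\section{Introduction}

\subsection{Motivation}
A partial conjunction hypothesis (PCH) asserts that fewer than $r$ of $m$ effects are present \citep{BH}. Rejecting it shows, for example, that a finding replicates across studies. The classical tests are calibrated for the least favorable null, in which $r-1$ effects are infinitely large, and they lose power when the effects are weak. \citet{LZJ}, henceforth LZJ, recover much of this power by conditioning on the $r-1$ largest statistics. Their theorem says that the resulting plug-in test is still exact at the least favorable null. Our aim is to prove this simply.

\subsection{Problem Statement}
Fix $2\le r\le m$ and put $k=m-r+1$. We observe $T\sim\cN(\theta,I_m)$, and the null hypothesis is that at least $k$ entries of $\theta$ vanish. Order the observations by magnitude, $|T_{(1)}|\le\dots\le|T_{(m)}|$, keeping their signs. The test statistic is $f(T_{(1:k)})$ for a combining function $f:\RR^k\to\RR$. An oracle compares it with a quantile of its true law. The cPCH test compares it with a quantile of its law given $T_{(k+1:m)}$, computed under estimated means. We must show that the two decisions coincide with probability tending to one as the $r-1$ nonzero means diverge.

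\subsection{Existing Work}
The only earlier proof we know is that of LZJ's Theorem~1. (Our numbering of their results and our comments on them refer to the arXiv version of May 15, 2024; we have not compared it with the journal version.) That proof shows that each of the two thresholds converges to a quantile of $f(Z)$, where $Z$ is standard Gaussian. For the conditional threshold it splits the conditional law into a mixture, argues that one part carries almost all the weight, approximates that part's truncated normal distribution function, and passes from random distribution functions to their quantiles. Continuity of the limiting distribution function comes from the implicit function theorem and a covering argument.

We keep two ideas from LZJ: the $k$ smallest statistics are with high probability the null ones, and both tests should be compared with the law of $f(Z)$. Our other tools are classical. They are the permanent formula for the density of order statistics \citep{VV,BB}, the rearrangement inequality \citep{HLP}, the textbook argument that a bounded convex function is locally Lipschitz \citep{RV}, and the usual Fubini argument for level sets. Gaussian likelihood ratios summed over permutations are also studied, for a different purpose, by \citet{HN}.

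\subsection{Our Contributions}
We treat the conditional density as a whole. Relative to the Gaussian law it is a convex function on a large cube, and by rearrangement it varies by a factor of at most $m!$ there. It is therefore almost constant where the Gaussian law has its mass. The theorem follows from this in a few lines, with no mixture weights and no convergence of quantiles. The complete proof occupies Sections~\ref{sec:main} and~\ref{sec:lemmas}. It gives an explicit error bound, weakens the condition on $f$, and removes all conditions on the size of the estimates.

One correction to the statement is unavoidable. As printed, LZJ's assumption on a general estimator constrains only its absolute values, and read that way the theorem is false: reversing the sign of the estimate can drive the Type~I error to $0$. Their proof works with means and estimates that all tend to $+\infty$. Our Theorem~\ref{thm} covers that case, every other case with matching signs, and the unadjusted cPCH test along every least favorable null sequence. Section~\ref{sec:signs}, which is not needed for the proof, gives the counterexample. It also shows that no sign condition is needed if one conditions on the base p-values in place of the signed statistics.

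\subsection{Notation}
We write $T_{(i:j)}=(T_{(i)},\dots,T_{(j)})$, $\phi$ for the standard normal density, $\gamma$ for the law $\cN(0,I_k)$, and $\|\cdot\|$ for the maximum norm. A standard Gaussian vector $W\in\RR^d$ satisfies $\EE\|W\|\le\sqrt d$. The $1-\alpha$ quantile of a cumulative distribution function (CDF) $G$ is $\inf\{x:G(x)\ge1-\alpha\}$. A permutation $\sigma$ acts on vectors by permuting their entries. We use the rearrangement inequality \citep[Theorem~368]{HLP} in the following form. If $u,v\in\RR^m$ are \emph{similarly ordered}, meaning that $(u_i-u_j)(v_i-v_j)\ge0$ for all $i,j$, then $\ip{\sigma u}{v}\le\ip{u}{v}$ for every $\sigma$.

\section{The Conditional PCH Test}

\subsection{Preliminaries}
Let $\mu\in\RR^{r-1}$, $\nu=(0,\mu)\in\RR^m$ and $T\sim\cN(\nu,I_m)$. On the set $\{|y_1|<\dots<|y_m|\}$, the vector $T_{(1:m)}$ has density
\begin{equation}\label{eq:density}
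\sum_\sigma\prod_{i=1}^m\phi\big(y_i-(\sigma\nu)_i\big)
=e^{-\ip{\nu}{\nu}/2}\,\prod_{i=1}^m\phi(y_i)\,\sum_\sigma e^{\ip{\sigma\nu}{y}},
\end{equation}
where the sums run over all $m!$ permutations. Condition on $T_{(k+1:m)}=t$, and put $\tau=\min_j|t_j|>0$ and $C=[-\tau,\tau]^k$. By \eqref{eq:density}, the other $k$ statistics, listed in uniformly random order, have the law
\begin{equation}\label{eq:Q}
Q_{\mu,t}(dx)\ \propto\ h(x)\,\ind{x\in C}\,\gamma(dx),
\qquad h(x)=\sum_\sigma e^{\ip{\sigma\nu}{(x,t)}}.
\end{equation}
So for permutation invariant $f$, the conditional law of $f(T_{(1:k)})$ is the law of $f$ under $Q_{\mu,t}$.

\subsection{Intuition}
When $r=m=2$, we have $h(x)=e^{\mu t}+e^{\mu x}$. If $\mu t\ge0$, the second term is at most the first throughout $C=[-|t|,|t|]$, however large or small $\mu$ is. Thus $h$ varies by a factor of at most $2$ on $C$. A convex function that varies so little over a long interval is nearly flat in the middle, so $Q_{\mu,t}$ is close to $\gamma$ when $|t|$ is large. The condition $\mu t\ge0$ generalizes as follows.

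\begin{definition}[Sign compatibility]
A vector $\mu\in\RR^{r-1}$ is sign compatible with $t\in\RR^{r-1}$ if its entries can be reordered so that $\mu_jt_j\ge0$ for all $j$.
\end{definition}

\subsection{Formal Definition}
Fix $\alpha\in(0,1)$. For $T\sim\cN((0,\mu),I_m)$, let $c_\alpha(\mu)$ be the $1-\alpha$ quantile of $f(T_{(1:k)})$, and let $c_\alpha(\mu,t)$ be the $1-\alpha$ quantile of its conditional law given $T_{(k+1:m)}=t$.

\begin{definition}[The tests of LZJ]
Suppose that $\theta$ is a permutation of $(0,\mu)$, and let $\hat\mu$ be an estimator of $\mu$. The PCH Oracle test rejects if $f(T_{(1:k)})>c_\alpha(\mu)$. The generalized cPCH test rejects if $f(T_{(1:k)})>c_\alpha(\hat\mu,T_{(k+1:m)})$. The unadjusted cPCH test is the case $\hat\mu=T_{(k+1:m)}$.
\end{definition}

\section{Exactness under the Least Favorable Null}\label{sec:main}

Consider data $T^{(n)}\sim\cN(\theta^{(n)},I_m)$ and estimators $\est\in\RR^{r-1}$, which may depend on the data in any way. Let $\phc$ and $\pho$ be the rejection indicators of the generalized cPCH test and the PCH Oracle test. Let $S_n$ be the event that $\est$ is sign compatible with $T^{(n)}_{(k+1:m)}$.

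\begin{assumption}\label{a1}
The means form a least favorable null sequence: $\theta^{(n)}$ is a permutation of $(0,\mu^{(n)})$, where $\mu^{(n)}\in\RR^{r-1}$ and $\lambda_n=\min_j|\mu^{(n)}_j|\to\infty$.
\end{assumption}

\begin{assumption}\label{a2}
The function $f$ is measurable and permutation invariant, and the CDF $H$ of $f(Z)$, $Z\sim\gamma$, is continuous.
\end{assumption}

\begin{assumptionS}
$\PP(S_n)\to1$.
\end{assumptionS}

Assumption~\ref{a1} is that of LZJ. In Assumption~\ref{a2} they ask for smoothness of $f$ where we ask for continuity of $H$. Their condition implies ours by the next lemma, proved in Section~\ref{sec:atoms}.

\begin{lemma}\label{lem:atoms}
If $f$ is continuously differentiable with $\nabla f\ne0$ outside a closed Lebesgue null set, then $H$ is continuous.
\end{lemma}

Assumption~S takes the place of LZJ's Assumption~3, which reads
\begin{equation}\label{eq:diverge}
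\min_j|\est_j|\to\infty\quad\text{in probability}.
\end{equation}
We do not assume \eqref{eq:diverge}. For the unadjusted cPCH test, $S_n$ always occurs. More generally, the $r-1$ largest statistics have the signs of the nonzero means with probability tending to one (see the event $B_n$ below). So Assumption~S holds for any estimator that gets those signs right with probability tending to one. In particular it holds when the means and the estimates tend to $+\infty$, as in LZJ's proof.

\begin{theorem}[Exactness under the least favorable null]\label{thm}
Under Assumptions~\ref{a1} and~\ref{a2}, for every $\alpha\in(0,1)$ and every $n$ with $\lambda_n>0$,
\[
\PP\big(\{\phc\ne\pho\}\cap S_n\big)\le\frac{6\,m!\sqrt m}{\lambda_n}.
\]
If Assumption~S also holds, as it always does for the unadjusted cPCH test, then
\[
\lim_{n\to\infty}\PP\big(\phc=\pho\big)=1
\qquad\text{and}\qquad
\lim_{n\to\infty}\PP\big(\phc=1\big)=\alpha .
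\]
\end{theorem}

\begin{proof}
We use the following estimate, proved in Section~\ref{sec:tv}.

\begin{lemma}\label{lem:tv}
If $\mu$ is sign compatible with $t$ and $\tau=\min_j|t_j|>0$, then $|Q_{\mu,t}(A)-\gamma(A)|\le m!\sqrt k/\tau$ for every measurable $A\subseteq\RR^k$.
\end{lemma}

Fix $n$ and put $\delta=2\,m!\sqrt m/\lambda_n$. Relabel the coordinates so that $\theta^{(n)}=(0,\mu^{(n)})$, and let $Z\sim\gamma$ consist of the first $k$ coordinates of $T^{(n)}$. Since $H$ is continuous, $U_n=H(f(Z))$ is uniform on $[0,1]$. We show that both tests almost coincide with the test that rejects when $U_n>1-\alpha$.

Let $B_n=\{\|T^{(n)}-\theta^{(n)}\|<\lambda_n/2\}$. By Markov's inequality, $\PP(B_n^c)\le2\sqrt m/\lambda_n\le\delta$. On $B_n$ the first $k$ coordinates have magnitude below $\lambda_n/2$ and the others have magnitude above it, so
\[
f\big(T^{(n)}_{(1:k)}\big)=f(Z)\qquad\text{and}\qquad\big|T^{(n)}_{(k+1)}\big|>\lambda_n/2 .
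\]
It follows that on $B_n\cap S_n$, each test's threshold $c$ is the $1-\alpha$ quantile of a CDF $G$ with $\sup|G-H|\le\delta$. For the oracle test this holds because $\PP(B_n^c)\le\delta$, and for the cPCH test it holds by Lemma~\ref{lem:tv}.

We have $G(x)<1-\alpha\le G(c)$ for all $x<c$, so continuity of $H$ gives $|H(c)-(1-\alpha)|\le\delta$. As $H$ is nondecreasing, $U_n>1-\alpha+\delta$ forces $f(Z)>c$, and $U_n<1-\alpha-\delta$ forces $f(Z)<c$. Hence, with $E_n=B_n\cap\{|U_n-(1-\alpha)|>\delta\}$,
\begin{equation}\label{eq:agree}
\phc=\pho=\ind{U_n>1-\alpha}\qquad\text{on }E_n\cap S_n .
\end{equation}
All the claims follow, because $\PP(E_n^c)\le3\delta$ and $\PP(U_n>1-\alpha)=\alpha$.
\end{proof}

\section{Lemmas for Theorem~\ref{thm}}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:atoms}}\label{sec:atoms}
\begin{proof}
Let $N$ be the closed null set and fix $c\in\RR$. The Borel set $\{x\notin N: f(x)=c,\ \partial_if(x)\ne0\}$ meets each line parallel to the $i$th axis in isolated points, hence in a countable set. By Fubini's theorem it is null. These $k$ sets together with $N$ cover $\{f=c\}$, so $\PP(f(Z)=c)=0$.
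\end{proof}

\subsection{Proof of Lemma~\ref{lem:tv}}\label{sec:tv}
\begin{proof}
Permuting the entries of $\mu$ or of $t$ does not change $h$, so list both in increasing order. Then $\mu_jt_j\ge0$ for all $j$: if $t$ has $q$ negative entries, sign compatibility gives $\mu$ at least $q$ nonpositive entries and at least $r-1-q$ nonnegative ones. For $x\in C$ we have $|x_i|\le|t_j|$, and so $\mu_j(t_j-x_i)\ge0$, for all $i,j$. Thus $\nu=(0,\mu)$ and $(x,t)$ are similarly ordered. By the rearrangement inequality, the largest exponent in $h(x)$ is $\ip{\nu}{(x,t)}=\ip{\mu}{t}$, which does not depend on $x$. Therefore
\begin{equation}\label{eq:bounded}
h(x)\le m!\,e^{\ip{\mu}{t}}\le m!\,h(0)\qquad(x\in C).
\end{equation}

Put $w=h/h(0)$ on $C$ and $w=0$ elsewhere. We claim that
\begin{equation}\label{eq:flat}
|w(x)-1|\le m!\,\|x\|/\tau\qquad(x\in\RR^k).
\end{equation}
Write $u=\|x\|/\tau$. The claim is clear if $u=0$ or $u>1$. Otherwise $\pm x/u\in C$. On $C$ the function $w$ is convex, being a positive combination of exponentials of linear functions, and $w(0)=1$. So \eqref{eq:bounded} gives
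\[
w(\pm x)\le(1-u)\,w(0)+u\,w(\pm x/u)\le1+m!\,u .
\]
By convexity again, $w(x)\ge2w(0)-w(-x)\ge1-m!\,u$. This proves \eqref{eq:flat}.

Finally, $Q=Q_{\mu,t}$ is proportional to $w\,d\gamma$, so $\int(\mathbf 1_A-Q(A))\,w\,d\gamma=0$. Hence
\[
|Q(A)-\gamma(A)|=\Big|\int\big(\mathbf 1_A-Q(A)\big)(w-1)\,d\gamma\Big|
\le\int|w-1|\,d\gamma\le\frac{m!\sqrt k}{\tau}.\qedhere
\]
\end{proof}

\section{The Role of the Signs}\label{sec:signs}

\subsection{Estimators with the Wrong Signs}
We now show that \eqref{eq:diverge} cannot replace Assumption~S. The next result applies to Fisher's combining function, among others.

\begin{proposition}\label{prop:wrong}
Suppose that Assumptions~\ref{a1} and~\ref{a2} and condition \eqref{eq:diverge} hold, and that $f(x)\to\infty$ as $\|x\|\to\infty$. Then $\PP(\{\phc=1\}\cap S_n^c)\to0$. If moreover $\est$ is a function of $T^{(n)}_{(k+1:m)}$, then
\[
\PP(\phc=1)=\alpha\,\PP(S_n)+o(1),
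\]
so the test is asymptotically exact if and only if Assumption~S holds.
\end{proposition}

\begin{proof}
Fix $K>0$, and let $A=[-K,K]^k$ and $A'=[K+1,K+2]^k$. Suppose that $\mu$ is not sign compatible with $t$, that $b=\min_j|\mu_j|>0$, and that $\tau\ge K+2$. We first show that
\begin{equation}\label{eq:escape}
Q_{\mu,t}(A)\le m!\,e^{-b}/\gamma(A').
\end{equation}
Negating both $\mu$ and $t$ leaves $Q_{\mu,t}(A)$ unchanged. We may therefore assume that $t$ has $q$ negative entries and $\mu$ has fewer. Let $v^\uparrow$ denote the increasing rearrangement of a vector $v$. Then $\nu^\uparrow_{q+1}\ge0$ and $\nu^\uparrow_{q+k}\ge b$. For $x\in C$, the entries of $x$ occupy positions $q+1,\dots,q+k$ of $(x,t)^\uparrow$. By the rearrangement inequality, the largest exponent $M(x)$ in $h(x)$ satisfies
\[
M(x)=M(0)+\sum_{i=1}^k\nu^\uparrow_{q+i}\,x^\uparrow_i .
\]
So for $x\in A$ and $x'\in A'$ we have $M(x')\ge M(x)+b$, and hence $h(x)\le m!\,e^{-b}h(x')$. Integrating over both boxes gives $Q_{\mu,t}(A)\gamma(A')\le m!\,e^{-b}Q_{\mu,t}(A')\gamma(A)$, which implies \eqref{eq:escape}.

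Given $L$, choose $K$ so that $f>L$ outside $A$. By \eqref{eq:diverge}, \eqref{eq:escape} and the bound $|T^{(n)}_{(k+1)}|>\lambda_n/2$ on $B_n$, the cPCH threshold is at least $L$ on $S_n^c$, apart from an event of vanishing probability. Thus $\limsup_n\PP(\{\phc=1\}\cap S_n^c)\le1-H(L)$, and letting $L\to\infty$ proves the first claim.

Together with \eqref{eq:agree}, this gives $\PP(\phc=1)=\PP(\{U_n>1-\alpha\}\cap S_n)+o(1)$. If $\est$ is a function of $T^{(n)}_{(k+1:m)}$, then on $B_n$ the event $S_n$ coincides with an event determined by the $r-1$ non-null coordinates. That event is independent of $U_n$, which proves the second claim.
\end{proof}

For a concrete counterexample, take
\[
r=m=2,\qquad f(x)=x^2,\qquad\theta^{(n)}=(0,n),\qquad\est=-T^{(n)}_{(2)}.
\]
All three of LZJ's printed assumptions hold. But $\PP(S_n)=0$, so the Type~I error tends to $0$, while the oracle test has level exactly $\alpha$. The signs enter LZJ's argument in the proof of their Lemma~5, where \eqref{eq:diverge} is applied without its absolute values.

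\subsection{Conditioning on the Base p-values}
The difficulty disappears if one conditions on the $r-1$ smallest two-sided base p-values, that is, on $|T_{(k+1)}|,\dots,|T_{(m)}|$. For this version of the test, LZJ's statement is true as printed, and even \eqref{eq:diverge} can be dropped.

\begin{proposition}
Suppose that the cPCH threshold is computed conditionally on the magnitudes $|T_{(k+1)}|,\dots,|T_{(m)}|$. Then, under Assumptions~\ref{a1} and~\ref{a2}, both limits in Theorem~\ref{thm} hold for every sequence of estimators.
\end{proposition}

\begin{proof}
By \eqref{eq:density}, the conditional law has the form \eqref{eq:Q} with $h$ summed also over the $2^{r-1}$ choices of signs for the entries of $t$. List $|\mu_j|$ and $|t_j|$ in increasing order. For $x\in C$, the rearrangement inequality applied to absolute values bounds every exponent by $\sum_j|\mu_j||t_j|$, and one of the terms attains this bound at $x=0$. So $h\le2^{r-1}m!\,h(0)$ on $C$ for every $\mu$. The remainder of the proof of Lemma~\ref{lem:tv} and the proof of Theorem~\ref{thm} now apply with $2^{r-1}m!$ in place of $m!$ and the sure event in place of $S_n$.
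\end{proof}

\end{document}
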